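# Stability and sensitivity of boundary arcs along which the order of the state constraint changes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lipschitz stability of state-constrained optimal control problems is known to require linear independence, that is, the control gradient $b$ of the time derivative of the constraint must not vanish on the contact set. We ask what remains of this requirement when the perturbations are smooth. We consider a scalar constraint, inactive at both end points, and let $b$ vanish on an arbitrary compact subset of the strongly active arcs. A Lipschitz reference multiplier, the Legendre–Clebsch condition, coercivity and an injectivity condition are assumed. The constraint is perturbed in $C^4$ and the other data in $C^3$. We prove that the stationary point is locally unique, uniformly Lipschitz in time and Lipschitz in the parameter if and only if an explicit inequality of Kelley type holds at the zeros of $b$. In that case the solution is also directionally differentiable. An example shows that linear independence can fail on an open set of smooth parameters on which the problem is stable.

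**Keywords:** optimal control, state constraints, order of a constraint, constraint qualifications, stability and sensitivity analysis.

## 1. Introduction

Stability results for state-constrained optimal control assume that the constraint has a fixed order on the contact set. For order one, see Malanowski (1995), Dontchev and Hager (1998) and Bonnans and Hermant (2008). For higher orders, see Malanowski and Maurer (2001) and Hermant (2009). Without such regularity, multiplier rules have been studied (for mixed constraints, see Becerril and Cortez, 2026). We know of no stability theorem for a boundary arc along which the order changes.

Malanowski (2007) gives a reason for this. In his characterization of stability, the first order condition $b\ne0$ is *necessary*. However, his perturbations of the constraint fill a ball in $W^{2,\infty}$, whereas perturbations met in practice are usually smooth. Is the condition still necessary for smooth perturbations, and if not, what replaces it?

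We answer this question for zeros of $b$ lying inside strongly active arcs, under the assumptions listed in Section 3. For $C^4$ perturbations of the constraint, the exact replacement is

$$(c-2\dot b)\cdot R^{-1}(c+3\dot b)>0\quad\text{wherever } b=0 \text{ on the contact set}.$$

Here $R$ is the control Hessian of the Hamiltonian, and $c$ is the vector whose nonvanishing would define a second order constraint. The condition $b\neq0$ says that the multiplier density enters the second time derivative of the constraint. The new condition says that, where it does not, it enters the fourth derivative with a negative coefficient.

This resembles the test of Kelley (1964) for singular controls. It also resembles the lower bounds on the zero order coefficient in the regularity theory of degenerate elliptic equations (Kohn and Nirenberg, 1967). We use neither result. The treatment of coercivity follows Hestenes (1951), and the directional derivative is identified by the polyhedricity argument of Mignot (1976) and Haraux (1977). The device of changing the parameter so that a prescribed arc becomes stationary is taken from Malanowski (2007).

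Section 2 states the problem, and Section 3 contains the assumptions and preliminary results. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 gives an example.

## 2. Optimal control problem

The parameter $h=(h_1,h_2,h_3,h_4)$ belongs to

$$G=C^3([0,1];\mathbb R^n)\times C^3([0,1];\mathbb R^m)\times C^3([0,1];\mathbb R^n)\times C^4([0,1];\mathbb R).$$

We write $\|\cdot\|_{k,2}$ for the norm of $W^{k,2}$. The estimates will involve the weaker norm

$$\|h\|_*=\|h_1\|_{2,2}+\|h_2\|_{2,2}+\|h_3\|_{2,2}+\|h_4\|_{3,2}.$$

Consider the model problem of Malanowski (2007):

$$(\mathrm O)_h\qquad\begin{aligned}&\text{minimize } F(x,u,h)=\int_0^1\big(\varphi_0(x,u)-h_1\cdot x-h_2\cdot u\big)\,dt\\&\text{subject to }\ \dot x=f_0(x,u)-h_3,\quad x(0)=0,\quad \vartheta:=\vartheta_0(x)-h_4\le0 .\end{aligned}$$

Put

$$\psi=D\vartheta_0(x)(f_0(x,u)-h_3)-\dot h_4,\qquad \mathcal H=\varphi_0-h_1\cdot x-h_2\cdot u+p\cdot(f_0-h_3)+q\psi .$$

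A *stationary point* is a bounded quadruple $\zeta=(x,u,p,q)$ such that $(x,u)$ is feasible,

$$\dot p=-D_x\mathcal H,\qquad p(1)=0,\qquad D_u\mathcal H=0,\qquad q(1)=0,\tag{1}$$

and $\nu=-dq$ is a nonnegative measure supported in the contact set $M=\{t\mid\vartheta(t)=0\}$. The function $q$ is denoted by $\dot\mu$ in Malanowski (2007). If $q$ is Lipschitz, we call $\eta=-\dot q$ the *density*.

Throughout, we assume:

**(I)** The functions $\varphi_0,f_0,\vartheta_0$ are of class $C^\infty$, and $\vartheta_0$ is scalar.

**(II)** For some $\hat h\in G$ there is a stationary point $\hat\zeta$ with $\hat u$ continuous and $\hat q$ Lipschitz.

Let $M_0$ be the contact set of $\hat\zeta$. Let $N_0\subset M_0$ be the open set of times near which $\hat\eta$ is essentially bounded away from zero. Define

$$b=D_u\psi,\qquad c=D_uf_0^{\,*}D_x\psi,\qquad R=D^2_{uu}\mathcal H,\qquad T=\{t\in M_0\mid \hat b(t)=0\}.$$

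The linear independence condition (A2) of Malanowski (2007) is the statement $T=\emptyset$.

Given a stationary point $\zeta$ and $v\in L^2$, let $y$ solve $\dot y=D_xf_0\,y+D_uf_0\,v$, $y(0)=0$, and put

$$\omega=D\vartheta_0(x)y,\qquad Q_\zeta(v)=\int_0^1D^2_{(x,u)}\mathcal H\,[(y,v),(y,v)]\,dt .$$

Let $\mathcal R_\zeta$ be the space of all $\rho\in L^2$ that are locally constant outside $M$ and vanish near $t=1$. The *homogeneous adjoint system* at $\zeta$ is

$$\dot\pi=-D_xf_0^{\,*}\pi-\rho D_x\psi,\quad \pi(1)=0,\qquad D_uf_0^{\,*}\pi+\rho b=0,\qquad\rho\in\mathcal R_\zeta.\tag{2}$$

## 3. Assumptions and preliminary results

The following conditions are in force in Sections 3–5. The labels (A1), (A3), (A4) correspond to those of Malanowski (2007).

**(A1)** $0,1\notin M_0$.

**(A3)** (*Legendre–Clebsch condition*) $\hat R(t)$ is positive definite for all $t$.

**(A4)** (*Coercivity*) There is $\gamma>0$ such that $Q_{\hat\zeta}(v)\ge\gamma\|v\|_2^2$ whenever $\omega=0$ on $\operatorname{supp}\hat\nu$.

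**(B1)** $T\subset N_0$.

**(B2)** (*Injectivity*) At $\hat\zeta$, system (2) has only the zero solution.

REMARK 1. If $T=\emptyset$, then (B1) is void. Moreover, (2) then gives $|\rho(t)|\le C\sup_{s\ge t}|\pi(s)|$, so (B2) follows from Gronwall's lemma. Thus (B1) and (B2) together weaken (A2). We do not assume that $T$ is finite or that there are finitely many junction points.

Set $P=p+qD\vartheta_0(x)^*$ and $z=(x,P)$. By (A3), in a tube around the reference arc the equation $D_u\mathcal H=0$ has a unique solution $u=U(z,h_2)$. It is smooth, and $D_PU=-R^{-1}D_uf_0^{\,*}$. We always work in this tube and substitute $u=U$. The state and adjoint equations become

$$dz=X\,dt+Y\,d\nu,\qquad Y=(0,-D\vartheta_0(x)^*),\tag{3}$$

where $X$ is the Hamiltonian vector field of the unconstrained problem. It does not depend on $h_4$.

We regard $X$ and $Y$ as differential operators. In the variables $(x,p,q)$ we have $Y=-\partial_q$. Put

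$$\mathcal D=\partial_t+X,\qquad S_0=\vartheta_0(x)-h_4(t),\qquad S_j=\mathcal D^jS_0,\qquad a=b\cdot R^{-1}b .$$

The function $S_j$ involves at most $j$ derivatives of $h_4$ and $j-1$ derivatives of $h_1,h_2,h_3$. At $t_*\in T$, along the reference arc, define

$$\dot b=\mathcal Db,\qquad A=\dot b\cdot R^{-1}\dot b,\qquad\kappa=(c-2\dot b)\cdot R^{-1}(c+3\dot b).$$

LEMMA 1. *We have $YS_0=0$, $YS_1=a$ and $YS_2=\mathcal Da$. The functions $Yb$, $\mathcal Da$ and $Y\mathcal Da$ are $O(|b|)$. At $(t_*,\hat z(t_*))$, with $t_*\in T$, we have $S_0=S_1=S_2=S_3=0$ and, for every constant $\eta$,*

$$\mathcal D^2a=2A,\qquad YS_3=-\kappa-4A,\qquad(\mathcal D+\eta Y)^4S_0=S_4-\kappa\eta.\tag{4}$$

*Proof.* Since $Yx=0$ and $YU=R^{-1}b$, we get $YS_1=a$ and $Yb=O(|b|)$. Hence $a$, $Ya$, $Y^2a$ are quadratic forms in $b$ with regular coefficients. It follows that $\mathcal Da$, $Y\mathcal Da$, $\mathcal DYa$ are $O(|b|)$, and that $\mathcal D^2a=2A$ at $t_*$.

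In terms of the Poisson bracket $\{f,g\}=D_xf\cdot D_Pg-D_Pf\cdot D_xg$, we have $Yf=\{f,S_0\}$. Also, $\mathcal D$ is a derivation of the bracket. Therefore

$$\mathcal Da=\{S_2,S_0\}=YS_2,\qquad \mathcal D^2a=YS_3+\{S_2,S_1\}.$$

Now $S_2=\partial_t\psi+D_x\psi\cdot(f_0-h_3)+b\cdot\mathcal DU$. So where $b=0$,

$$D_PS_1=0,\qquad D_xS_1=D_x\psi,\qquad D_PS_2=(\mathcal Db+c)^*D_PU .$$

Thus $\{S_2,S_1\}=(\dot b+c)\cdot R^{-1}c=\kappa+6A$, which gives the second identity in (4). The third follows from

$$(\mathcal D+\eta Y)^4S_0=S_4+\eta(YS_3+2\mathcal D^2a)+\eta^2(2Y\mathcal Da+\mathcal DYa)+\eta^3Y^2a .$$

Along any solution of (3) with a bounded density we now have

$$\dot\vartheta=S_1,\qquad\ddot\vartheta=S_2+a\eta,\qquad\dot S_2=S_3+\eta\mathcal Da,\qquad\dot S_3=S_4+\eta YS_3.\tag{5}$$

By (B1), along the reference arc near $t_*$ we have $S_0=S_1=0$ and $S_2=-a\hat\eta=O(|t-t_*|^2)$. Hence $S_2=S_3=0$ at $t_*$. ∎

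Since $Yb=O(|b|)$, the vector $\dot b$ is indeed the time derivative of $\hat b$ at $t_*$. The condition that replaces (A2) is:

**(A2\*)** $\kappa>0$ at every point of $T$.

Where $\dot b=0$, it reduces to $c\ne0$.

Fix $\chi_0\in C_c^\infty(\mathbb R)$ with $\chi_0^{(4)}=1$ on $[-1,1]$. For $t_*\in T$ put

$$h^{\varepsilon,r}=\hat h-\big(0,0,0,\varepsilon r^4\chi_0((t-t_*)/r)\big).$$

For $r\le1$ we have

$$\|h^{\varepsilon,r}-\hat h\|_G\le C|\varepsilon|,\qquad\|h^{\varepsilon,r}-\hat h\|_*\le C|\varepsilon|r^{3/2}.\tag{6}$$

Write $S_4^*=S_4(t_*,\hat z(t_*))$, evaluated for $\hat h$.

LEMMA 2. *Fix $\varepsilon$, and let $r\downarrow0$ along a sequence. Let $\zeta_r$ be stationary points for $h^{\varepsilon,r}$, converging uniformly to $\hat\zeta$, with $\|x_r-\hat x\|_\infty+\|p_r-\hat p\|_\infty=o(r)$. Suppose that on $[t_*,t_*+r/2]$ the constraint is active and the densities take values in a fixed compact interval $I$. Then $S_4^*+\varepsilon=\kappa\eta_*$ for some $\eta_*\in I$.*

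*Proof.* Shift time so that $t_*=0$. At $(\hat x(0),\hat p(0))$ the solution of $D_u\mathcal H=0$ does not depend on $q$, because $\hat b(0)=0$. Hence $b=o(r)$ at $t=0$ along $\zeta_r$. On $[0,r/2]$ it follows that

$$b=\dot b\,t+o(r),\qquad a=At^2+o(r^2),\qquad\mathcal Da=2At+o(r).$$

Let $w$ be a weak\* limit of $s\mapsto\eta_r(rs)$. Integrate the last two equations in (5), insert the result in $S_2+a\eta_r=0$, and divide by $r^2$. All terms other than $S_2(0)/r^2+sS_3(0)/r$ are bounded, so these two coefficients are bounded as well. In the limit, for a.e. $s\in(0,\frac12)$,

$$c_0+c_1s+s^2\Big[\frac{S_4^*+\varepsilon}2+YS_3\int_0^1(1-\lambda)w(\lambda s)\,d\lambda+2A\int_0^1\lambda w(\lambda s)\,d\lambda+Aw(s)\Big]=0 .$$

Thus $c_0=c_1=0$, and the bracket vanishes.

Average the bracket over $(\delta,\frac12)$ with respect to $ds/s$. Let $\delta\to0$ along a sequence on which the averages of $w$ converge to some $\eta_*\in I$. The averages of $w(\lambda\,\cdot)$ have the same limit for each $\lambda>0$. We obtain $S_4^*+\varepsilon+(YS_3+4A)\eta_*=0$, and (4) completes the proof. ∎

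In particular, taking $\varepsilon=0$ and $\zeta_r=\hat\zeta$, we get

$$S_4^*=\kappa\eta_*,\tag{7}$$

where $\eta_*>0$ lies between the essential bounds of $\hat\eta$ near $t_*$.

Let $\mathcal L_h(u,\nu)=F+\int\vartheta\,d\nu$, where $x$ is determined by $u$ and $h$.

LEMMA 3. *There are $\varepsilon_0,\gamma_0>0$ with the following property. Let $\zeta$ be a stationary point of $(\mathrm O)_h$ with $\|h-\hat h\|_G\le\varepsilon_0$ and $\|\zeta-\hat\zeta\|_\infty\le\varepsilon_0$. Then $Q_\zeta(v)\ge\gamma_0\|v\|_2^2$ whenever $\omega=0$ on $\operatorname{supp}\nu$. Moreover, if $\|u'-\hat u\|_\infty\le\varepsilon_0$ and $\vartheta'$ is the constraint function generated by $u'$, then*

$$\mathcal L_h(u',\nu)-\mathcal L_h(u,\nu)+\tfrac12\int|\vartheta'|\,d\nu\ge\gamma_0\|u'-u\|_2^2.\tag{8}$$

*Proof.* The form $Q_{\hat\zeta}(v)+\Lambda\int\omega^2d\hat\nu$ is coercive on $L^2$ for some $\Lambda$. Otherwise there would be unit vectors $v_k\rightharpoonup v$ with $\limsup Q_{\hat\zeta}(v_k)\le0$ and $\int\omega_k^2\,d\hat\nu\to0$. Weak lower semicontinuity and (A4) give $v=0$, and then (A3) gives $v_k\to0$ strongly, a contradiction.

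Since $\int\omega^2d\nu=2\int q\omega\dot\omega\,dt$, coercivity persists under small uniform changes of $\zeta$ and $h$. This proves the first assertion.

For $v=u'-u$, the difference of the Lagrangians is $\frac12Q_\zeta(v)+o(\|v\|_2^2)$. On $\operatorname{supp}\nu$ we have $\vartheta'=\omega+o(\|v\|_2)$ and $|\vartheta'|\ge\Lambda\vartheta'^2$. The remainders are uniform as $\varepsilon_0\to0$, and (8) follows. ∎

If $u'$ is feasible, the left side of (8) does not exceed the difference of the costs. So every such stationary point is a strict local solution, and two of them for the same $h$ have the same control.

## 4. Sufficient conditions for stability and sensitivity

In this section (A2\*) is assumed.

PROPOSITION 1. *There are $\sigma>0$ and an open set $J\supset T$ such that, for each $h$ near $\hat h$ in $G$, problem $(\mathrm O)_h$ has a stationary point $\zeta_h$ with density $0\le\eta_h\le\sigma$ and contact set $M_h\supset J$. Moreover, $\zeta_h\to\hat\zeta$ uniformly as $h\to\hat h$.*

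*Proof.* We solve a penalized problem in which the density is confined between two barriers, and then show that the penalty is exact.

*Step 1: the barriers.* Choose an open set $J_0\supset T$ and $\alpha>0$ with $\hat\eta\ge2\alpha$ on $J_0$. On $J_0$ we have $S_2=-a\hat\eta$, while on the compact set $M_0\setminus J_0$ we have $a>0$. So we can choose $\sigma\ge2\|\hat\eta\|_\infty$ such that, along the reference arc,

$$S_2+\sigma a>0\ \text{ on }M_0\setminus T,\qquad S_2+\alpha a<0\ \text{ on }J_0\setminus T.\tag{9}$$

By (4) and (7), $(\mathcal D+\eta Y)^4S_0=\kappa(\eta_*-\eta)$ on $T$, with $2\alpha\le\eta_*\le\sigma/2$. Hence there is a finite union $J\supset T$ of open intervals, with disjoint closures in $J_0$, such that

$$(\mathcal D+\alpha Y)^4S_0>0>(\mathcal D+\sigma Y)^4S_0\quad\text{on }\overline J.\tag{10}$$

Let $\eta_-=\alpha$ on $J$ and $\eta_-=0$ elsewhere.

*Step 2: the penalized problem.* Consider controls with $\|u-\hat u\|_\infty\le\varepsilon_0$ and densities in $[0,\sigma]$. For the associated state and adjoint arcs in the tube, the functions $U(z,h_2)$ have a common Lipschitz constant. Let $L$ be strictly larger than this constant, and put

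$$\mathcal U=\{u\mid\|u-\hat u\|_\infty\le\varepsilon_0,\ \|\dot u\|_\infty\le L\},\qquad\Phi_h(u)=F+\int_0^1\max\{\eta_-\vartheta,\sigma\vartheta\}\,dt .$$

The set $\mathcal U$ is compact in $C([0,1];\mathbb R^m)$, so $\Phi_h$ has a minimizer $u_h$ on it. Since $\max\{\eta_-\vartheta,\sigma\vartheta\}\ge\hat\eta\vartheta+\frac12\hat\eta|\vartheta|$, inequality (8) shows that $\hat u$ is the only minimizer of $\Phi_{\hat h}$. Therefore $u_h\to\hat u$ uniformly.

Apply the minimax theorem to the directional derivative of $\Phi_h$ at $u_h$. We obtain $\eta_h$ such that

$$\eta_-\le\eta_h\le\sigma,\qquad\eta_h=\sigma\ \text{ where }\vartheta>0,\qquad\eta_h=\eta_-\ \text{ where }\vartheta<0,\tag{11}$$

$$\int_0^1D_u\mathcal H\cdot(v-u_h)\,dt\ge0\quad\text{for all }v\in\mathcal U.\tag{12}$$

Here $q_h(t)=\int_t^1\eta_h$, and $p_h$ solves the adjoint equation.

Any weak\* limit of $\eta_h$ as $h\to\hat h$ vanishes outside $M_0$. All small smooth variations of $\hat u$ lie in $\mathcal U$, so the limit of (12) gives $D_u\mathcal H=0$. By (B2), the limit density is $\hat\eta$. Thus $\zeta_h\to\hat\zeta$ uniformly.

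For $h$ near $\hat h$ we may therefore take $v=U(z_h,h_2)$ in (12). As $R$ is positive definite, this gives $u_h=v$. So (1) and (5) hold. Inequalities (10), and inequalities (9) on any fixed compact subsets, hold along $\zeta_h$ when $h$ is near $\hat h$.

*Step 3: $\vartheta=0$ near the end points of $J$.* Let $I$ be a small closed interval in $J_0\setminus T$ centered at such a point. By (5), (9) and (11), on $I$ the function $\vartheta$ is strictly convex where it is positive and strictly concave where it is negative. Hence its zero set in $I$ is connected.

On a subinterval without zeros we would have $\eta_h\equiv\sigma$ or $\eta_h\le\alpha$. On a fixed subinterval this is impossible for $h$ near $\hat h$, because $\eta_h\rightharpoonup\hat\eta\in[2\alpha,\sigma/2]$. So $\vartheta$ has zeros on both sides of the center, and it vanishes between them.

*Step 4: $\vartheta=0$ on $J$.* Otherwise there is an interval $(t_1,t_2)\subset J$ such that $\vartheta=\dot\vartheta=0$ at both ends and all zeros inside are simple. Between the zeros, $\eta_h$ is constant, and (10) gives $\vartheta\vartheta^{(4)}<0$. So the function

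$$\Gamma=\vartheta\,\vartheta^{(3)}-\dot\vartheta\,\ddot\vartheta\qquad\text{satisfies}\qquad\dot\Gamma=\vartheta\vartheta^{(4)}-\ddot\vartheta^2<0 .$$

At a simple zero, $\Gamma$ jumps by $-a(\sigma-\alpha)|\dot\vartheta|\le0$. Thus $\Gamma$ is strictly decreasing on $(t_1,t_2)$. But $\ddot\vartheta$ and $\vartheta^{(3)}$ are bounded between the zeros, so $\Gamma$ tends to zero at both ends. This is a contradiction.

*Step 5: feasibility.* For $h$ near $\hat h$, a positive maximum of $\vartheta$ could only be attained close to $M_0\setminus J$. Near such a point $\ddot\vartheta=S_2+\sigma a>0$, which is impossible. Thus $\vartheta\le0$. Where $\vartheta<0$ we are outside $J$, so $\eta_h=0$ there. ∎

LEMMA 4. *For $h$ near $\hat h$, system (2) at $\zeta_h$ has only the zero solution.*

*Proof.* Otherwise there are $h^k\to\hat h$ and solutions $(\pi_k,\rho_k)$ with $\|\rho_k\|_2=1$. By (B2), $\rho_k\rightharpoonup0$ and $\pi_k\to0$ uniformly. We show that $\rho_k\to0$ in $L^2$ near every point, which is a contradiction.

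Near a point outside $M_0$, the functions $\rho_k$ are constant. Near a point where $\hat b\ne0$, we use $\rho_kb=O(|\pi_k|)$.

Let $t_*\in T$, and omit the index $k$. From (2), $\rho b\in W^{1,2}$ and $\frac d{dt}(\rho b)=\rho c+O(|\pi|)$. The vector $e=2c-\dot b$, evaluated at $t_*$ on the reference arc, is nonzero because $\kappa>0$. Take a smooth cutoff $\chi$ near $t_*$, and put $\beta=\chi^2e\cdot b$ and $w=\beta\rho$. We claim that

$$\int(2\dot w\rho-\dot\beta\rho^2)\,dt=0 .$$

The integrand is integrable and vanishes a.e. on $\{\beta=0\}$. On each component of $\{\beta\ne0\}$ it is the derivative of $\beta\rho^2$. This function has limits at the ends of the component. They are zero, since $\rho^2$ is integrable while $1/|\beta|$ is not. This proves the claim, which gives

$$\int\chi^2\,e\cdot\Big(2c-\frac{db}{dt}\Big)\rho^2\,dt=O(\|\pi\|_\infty\|\rho\|_2).$$

Since $db/dt=\mathcal Db+O(|b|)$, the factor $e\cdot(2c-db/dt)$ is close to $|e|^2$ if the support of $\chi$ is small and $k$ is large. Hence $\chi\rho_k\to0$. ∎

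For $\rho\in\mathcal R_\zeta$ and $\omega\in W^{1,2}$ put $\langle\rho,\omega\rangle=\rho(0)\omega(0)+\int\rho\dot\omega\,dt$. This equals $-\int\omega\,d\rho$ if $\rho$ has bounded variation.

By the *linearized equations* in the direction $g$ we mean the state equation and (1), linearized with respect to $(\zeta,h)$. Their unknowns are $(y,v,\pi,\rho)$, and we put $\omega=D\vartheta_0(x)y-g_4$. For $g=0$, integration of $\frac d{dt}(\pi\cdot y)$ gives

$$Q_\zeta(v)+\langle\rho,\omega\rangle=0.\tag{13}$$

LEMMA 5. *Let $h^k,\tilde h^k\to h$ in $G$, and let the corresponding stationary points converge uniformly to $\zeta_h$. Denote differences between the two sequences by $\Delta$. Suppose that $d_k>0$, that $\Delta h/d_k\to g$ in $\|\cdot\|_*$, and that $(v_k,\rho_k)=(\Delta u,\Delta q)/d_k\rightharpoonup(v,\rho)$ in $L^2$.*

*Then $(\Delta x,\Delta p,\Delta\vartheta)/d_k\to(y,\pi,\omega)$ uniformly, and the linearized equations hold at $\zeta_h$. Moreover, $\rho\in\mathcal R_{\zeta_h}$, $\omega=0$ on $\operatorname{supp}\nu_h$, and*

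$$\limsup\int a(\rho_k-\rho)^2dt\le\langle\rho,\omega\rangle.\tag{14}$$

*If $\langle\rho,\omega\rangle=0$, then $v_k\to v$ strongly.*

*Proof.* The differences satisfy linear equations whose coefficients converge uniformly. This gives the convergence, weakly in $W^{1,2}$ and hence uniformly, and the linearized equations. Each compact set disjoint from $M_h$ eventually contains no contact points, so $\rho\in\mathcal R_{\zeta_h}$.

Each point of $\operatorname{supp}\nu_h$ is a limit of contact points of either sequence. At those of one sequence $\Delta\vartheta\ge0$, and at those of the other $\Delta\vartheta\le0$. Hence $\omega=0$ on $\operatorname{supp}\nu_h$.

Complementarity gives $\langle\rho_k,\omega_k\rangle\ge0$ for $\omega_k=\Delta\vartheta/d_k$. Since $\partial_qS_1=-a$, the sequence $\dot\omega_k+a\rho_k$ converges strongly in $L^2$. Passing to the limit yields (14). Finally, $\partial_qU=-R^{-1}b$, so $v_k+R^{-1}b\rho_k$ converges strongly. Together with (14), this proves the last assertion. ∎

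PROPOSITION 2. *There is $\ell>0$ such that, for all $h',h''$ near $\hat h$ in $G$,*

$$\|x_{h'}-x_{h''}\|_{1,2}+\|u_{h'}-u_{h''}\|_2+\|p_{h'}-p_{h''}\|_{1,2}+\|q_{h'}-q_{h''}\|_2\le\ell\|h'-h''\|_*.\tag{15}$$

*Proof.* It is enough to estimate $d=\|\Delta u\|_2+\|\Delta q\|_2$. If the estimate fails, Lemma 5 applies with $h=\hat h$, $g=0$ and this choice of $d_k$. By (13) and (14), $Q_{\hat\zeta}(v)\le0$. So $v=0$ by (A4), and then $(\pi,\rho)=0$ by (B2). Consequently

$$v_k\to0,\qquad\int a\rho_k^2\,dt\to0,\qquad (\|\Delta x\|_\infty+\|\Delta p\|_\infty)/d_k\to0 .$$

As in Lemma 4, $\rho_k\to0$ in $L^2$ near every point outside $T$. We reach a contradiction by proving the same near $t_*\in T$.

Let $\chi$ be a smooth cutoff equal to one near $t_*$ and supported in a short interval in $J$. Bars denote arithmetic means over the two stationary points. The symbol $o(1)$ denotes a quantity that is uniformly small when the interval is short and $k$ is large. Put

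$$E=|\Delta x|+|\Delta p|+\sum_{j\le2}|\Delta h^{(j)}|+|\Delta h_4^{(3)}|,$$

so that $\|E\|_2/d_k\to0$. Both stationary points are in contact on $J$. Hence (4) and (5) give

$$\Delta S_2+\bar a\,\Delta\eta+\bar\eta\,\Delta a=0,\tag{16}$$

$$\frac d{dt}\Delta S_2=\overline{\mathcal Da}\,\Delta\eta+(\kappa+4A+o(1))\Delta q+O(E),\qquad\frac d{dt}\overline{\mathcal Da}=2A+o(1).$$

Also $a=|R^{-1/2}b|^2$ and $\partial_q(R^{-1/2}b)=O(|b|)$. Therefore

$$|\Delta a|\le\sqrt{\bar a}\,\big(o(1)|\Delta q|+CE\big),\qquad|\overline{\mathcal Da}|\le C\sqrt{\bar a}.\tag{17}$$

Multiply (16) by $-\frac d{dt}(\chi^2\Delta q)=\chi^2\Delta\eta-2\chi\dot\chi\Delta q$. Integrate by parts, first in the term with $\Delta S_2$ and then in the resulting term with $\overline{\mathcal Da}\,\Delta q\,\Delta\eta$. We obtain

$$\begin{aligned}\int\chi^2\big[(\kappa+5A+o(1))(\Delta q)^2+\bar a(\Delta\eta)^2\big]={}&-\int\chi^2\bar\eta\,\Delta a\,\Delta\eta+O\Big(\int\chi^2E|\Delta q|\Big)\\&+\int\chi\dot\chi\,\Delta q\,\big(2\bar a\Delta\eta+2\bar\eta\Delta a-\overline{\mathcal Da}\,\Delta q\big).\end{aligned}$$

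Since $\kappa+5A>0$ and $0\le\bar\eta\le\sigma$, Young's inequality and (17) give

$$\int\chi^2(\Delta q)^2\le C\int\big(\dot\chi^2\,\bar a\,(\Delta q)^2+E^2\big).$$

The right side is $o(d_k^2)$, as required. ∎

THEOREM 1. *Assume (I), (II), (A1), (A3), (A4), (B1), (B2) and (A2\*). There are $\sigma,\ell>0$ and an open set $J\supset T$ with the following property. For each sufficiently small $\tau>0$ there is $\delta>0$ such that, on the ball $\|h-\hat h\|_G<\delta$:*

*(i) problem $(\mathrm O)_h$ has exactly one stationary point $\zeta_h$ with $\|\zeta_h-\hat\zeta\|_\infty<\tau$, and $(x_h,u_h)$ is a local solution in the $L^\infty$ sense;*

*(ii) $q_h$ is Lipschitz in time with constant $\sigma$;*

*(iii) estimate (15) holds;*

*(iv) the constraint is active on $J$;*

*(v) $\zeta_h$ is differentiable in every direction $g\in G$. The difference quotients of $(x,u,p)$ converge in $W^{1,2}\times L^2\times C$, and those of $q$ converge weakly in $L^2$. The derivative is the unique solution of the linearized equations such that*

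$$\omega\in\mathcal K,\qquad\rho\in\mathcal R_{\zeta_h},\qquad\langle\rho,\omega'-\omega\rangle\le0\ \text{ for all }\omega'\in\mathcal K,\tag{18}$$

*where $\mathcal K=\{\omega'\in W^{1,2}\mid\omega'\le0\text{ on }M_h,\ \omega'=0\text{ on }\operatorname{supp}\nu_h\}$.*

*Proof.* Existence and (ii)–(iv) are given by Propositions 1 and 2. Local optimality and uniqueness of the control follow from Lemma 3. Uniqueness of the multipliers follows from Lemma 4.

To prove (v), take $s_k\downarrow0$, $h^k=h+s_kg$, $\tilde h^k=h$ and $d_k=s_k$. By (ii) and (iii), Lemma 5 applies along a subsequence. Feasibility gives $\omega\le0$ on $M_h$, so $\omega\in\mathcal K$.

For $\omega'\in\mathcal K$ and $\varepsilon>0$, the function $\omega'_\varepsilon=(\omega'-\varepsilon)^+-(\omega')^-$ is nonpositive near $M_h$ and vanishes on $\operatorname{supp}\nu_h$. So $\langle\rho_k,\omega'_\varepsilon\rangle\le0$ for large $k$. Since $\omega'_\varepsilon\to\omega'$ in $W^{1,2}$ as $\varepsilon\to0$, we get $\langle\rho,\omega'\rangle\le0$. Together with (14), this gives $\langle\rho,\omega\rangle=0$, condition (18) and the strong convergence of $v_k$.

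The difference of two solutions of the linearized equations and (18) satisfies (13). It also satisfies $\langle\rho,\omega\rangle\ge0$ and $\omega=0$ on $\operatorname{supp}\nu_h$. By Lemmas 3 and 4 it is zero. Hence the whole family of quotients converges. ∎

## 5. Necessary conditions for stability and sensitivity

We now drop (A2\*) and assume instead:

**(H$_G$)** For each sufficiently small $\tau>0$ there are $\delta,\sigma,\ell>0$ such that (i)–(iii) of Theorem 1 hold on the ball $\|h-\hat h\|_G<\delta$.

Neither persistence of the contact nor differentiability is assumed. Fix $\tau$ so small that the stationary points lie in the tube. Fix $t_*\in T$, shift time so that $t_*=0$, and let $\hat\eta\ge2\alpha>0$ near $0$.

LEMMA 6. *If (H$_G$) holds, then $\kappa\ne0$.*

*Proof.* Suppose that $\kappa=0$. Then $S_4^*=0$ by (7). Consider $h^{\varepsilon,r}$ with $\varepsilon>0$ small and fixed. By (6), (ii) and (iii), its stationary points converge uniformly to $\hat\zeta$ as $r\to0$, and

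$$\|\Delta x\|_\infty+\|\Delta p\|_\infty+\|\Delta q\|_2\le C\ell\varepsilon r^{3/2}.$$

If $(r/2,r)$ contained no contact point, then $\frac d{dt}\Delta q=\hat\eta\ge2\alpha$ there. This would give $\|\Delta q\|_2\ge C^{-1}\alpha r^{3/2}$, which is impossible for small $\varepsilon$. The same holds for $(-r,-r/2)$.

On a free interval $(t_1,t_2)\subset(-r,r)$ bounded by contact points, $\vartheta$ has double zeros at both ends. Also $\vartheta^{(4)}=S_4=\varepsilon+o(1)>0$ there. The remainder formula for Hermite interpolation then gives $\vartheta>0$, which is impossible.

So the constraint is active on $[-r/2,r/2]$. Lemma 2 now yields $\varepsilon=0$, a contradiction. ∎

LEMMA 7. *If (H$_G$) holds, then $\kappa\ge0$.*

*Proof.* Suppose that $\kappa<0$. We construct stationary points that are arbitrarily close to the reference and violate (ii).

Since $\kappa=|R^{-1/2}(c+\frac12\dot b)|^2-\frac{25}4A$, we have $A>0$. Put

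$$K=-\kappa/A\in(0,\tfrac{25}4],\qquad B=-S_4^*/24=KA\eta_*/24>0 .$$

By (4), $YS_3=(K-4)A$ at the reference point.

*Step 1: opening a gap.* Let $r>0$ be small. We define an arc $z_r$ on an interval $[t_-,t_+]\ni0$, and a cubic polynomial $\Pi_r$ to be added to $\hat h_4$. In this step $S_0$ is evaluated for $\hat h$, so that $\vartheta=S_0-\Pi_r$.

Suppose first that $K\le4$. Fix $N>1$ with $K\eta_*N^2/12>\sigma$, and put $t_+=r$, $t_-=-(N-1)r$. Let $z_r$ solve $\dot z=X$ with $z_r(0)=\hat z(0)$. Let $\Pi_r$ interpolate the value and the first derivative of $S_0$ along this arc at $t_\pm$. By Lemma 1,

$$r^{-4}\vartheta(rs)\to-B(s-1)^2(s+N-1)^2\quad\text{in }C^4,$$

and $\vartheta<0$ on $(t_-,t_+)$ for small $r$.

Suppose next that $K>4$. Let $z_r$ solve $\dot z=X$ for $t\ne0$, with

$$z_r(0-)=\hat z(0),\qquad z_r(0+)=\hat z(0)+\varepsilon_rY,\qquad\varepsilon_r=\frac{24Br}{(K-4)A}.$$

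Thus the multiplier has an atom of mass $\varepsilon_r$. Since $b=0$, the jump leaves $u,b,S_0,S_1,S_2$ unchanged, and it raises $S_3$ to $24Br+o(r)$. Hence the function $r^{-2}S_0/t^2$, evaluated at $t=rs$, tends to $4Bs^+-Bs^2$ in $C^2$ on each side of zero.

The two strictly concave branches of the limit have the common tangent $B+2Bs$, which touches them at $s=\pm1$. By the implicit function theorem, the branches of $S_0/t^2$ have a common upper tangent line, touching at points $t_\pm=\pm r+o(r)$. Let $\Pi_r$ be $t^2$ times this line. Then $\vartheta\le0$ on $[t_-,t_+]$, $\vartheta(0)=0$, and

$$r^{-4}\vartheta(rs)\to-Bs^2(|s|-1)^2\quad\text{in }C^4\text{ on each side of zero}.$$

In both cases the coefficients of $\Pi_r$ tend to zero, and $\vartheta=\dot\vartheta=0$ at $t_\pm$. From now on evaluate $S_j$ for the modified parameter, and put

$$V_1=-\frac{S_2}{At^2},\qquad V_2=-\frac{S_3}{At}.$$

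As $r\to0$, at $t_\pm$ we have

$$(V_1,V_2)\to K\eta_*\Big(\frac{l^2}{12},\frac l2\Big).\tag{19}$$

For $K\le4$, here $l=N$ at $t_+$ and $l=N/(N-1)$ at $t_-$. For $K>4$, $l=1$ at both points.

*Step 2: continuation along the boundary.* Continue $z_r$ outward from $t_\pm$ to $\pm d$ by solving $\dot z=X+\eta Y$ with $\eta=-S_2/a$. Then $\ddot\vartheta=0$, so $\vartheta=0$.

As long as $|\eta|$ stays below a fixed bound, we have $a=At^2(1+o(1))$ and $\mathcal Da=2At(1+o(1))$. Here $o(1)$ is uniformly small when $d$ and $r$ are small. With a prime denoting $d/d\log|t|$, equations (5) give

$$V_1'=V_2-2V_1-\frac{\eta\,\mathcal Da}{At},\qquad V_2'=-V_2-\frac{S_4+\eta YS_3}A,\qquad V_1=\frac{\eta a}{At^2}.\tag{20}$$

Up to terms $o(1)$, this is the system

$$V_1'=V_2-4V_1,\qquad V_2'=(4-K)V_1-V_2+K\eta_*.\tag{21}$$

Its eigenvalues $-\lambda_1\le-\lambda_2<0$ are real, with $\lambda_1+\lambda_2=5$ and $\lambda_1\lambda_2=K$. The function $W=V_2+(\lambda_1-4)V_1$ satisfies

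$$W'=-\lambda_2W+K\eta_*,\qquad V_1'=-\lambda_1V_1+W .$$

For the initial values (19), $W$ is a positive multiple of $6+(\lambda_1-4)l$. This is positive: if $K\le4$ then $\lambda_1\ge4$, and otherwise $l=1$ and $\lambda_1\ge5/2$. So the solutions of (21) starting from (19) are bounded, and $V_1$ is bounded away from zero.

Choose the bound on $|\eta|$ larger than $1+\sup V_1$ for these solutions. Since (21) is exponentially stable, the solutions of (20) stay uniformly close to them when $d$ and $r$ are small. In particular, the bound is never reached. Thus $z_r$ exists on $[-d,d]$, and its density $\eta_r$ is nonnegative and bounded uniformly in $r$.

*Step 3: $z_r\to\hat z$ uniformly on $[-d,d]$.* Any limit point solves (3) for $\hat h$, with a bounded density, with $\vartheta\equiv0$, and with the value $\hat z(0)$ at $t=0$. Denote its differences from the reference by $\Delta$, and put $e=\|\Delta\eta\|_{L^\infty(-d,d)}$.

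Gronwall's lemma gives $\Delta z=O(|t|e)$. Since $db/dt=\mathcal Db+\eta Yb$ and $Yb=O(|t|)$, we get in turn

$$\Delta b=O(t^2e),\qquad\Delta a=O(|t|^3e),\qquad\Delta\mathcal Da=O(t^2e).$$

Both arcs satisfy (20), with bounded $V$. It follows that $\Delta V_1=\Delta\eta+o(1)e$, and that $\Delta V$ solves the homogeneous part of (21) with a forcing term $o(1)e$.

As $\Delta V$ is bounded for $\log|t|\in(-\infty,\log d)$, exponential stability gives $\Delta V=o(1)e$. So $e\le o(1)e$. If $d$ was chosen small enough, then $e=0$. We fix such a $d$.

*Step 4: gluing.* Let $q_r$ be the primitive of $-\nu_r$ with $q_r(-d)=\hat q(-d)$. Put $p_r=P_r-q_rD\vartheta_0(x_r)^*$ and $u_r=U(z_r,\hat h_2)$. Then $\zeta_r\to\hat\zeta$ uniformly on $[-d,d]$.

On $I=\{d/2\le|t|\le d\}$, both arcs solve the regular equation $\dot z=X-(S_2/a)Y$, whose right side is $C^2$ in $t$. So on $I$, the functions $z_r,u_r,q_r$ converge in $C^3$. By the state and adjoint equations, $x_r,p_r$ converge there in $C^4$.

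Let $\chi$ be a smooth cutoff supported in $(-d,d)$ and equal to one near $[-d/2,d/2]$. Put $\zeta^r=\hat\zeta+\chi(\zeta_r-\hat\zeta)$. Define $h^r$ as follows:

- outside $[-d,d]$, put $h^r=\hat h$;
- on $[-d/2,d/2]$, put $h^r=\hat h+(0,0,0,\Pi_r)$;
- on $I$, determine $h_3^r$ from the state equation, then $h_1^r,h_2^r$ from (1), and put $h^r_4=\vartheta_0(x^r)$.

These definitions agree near the junctions, and $h^r\to\hat h$ in $G$. The function $q^r$ is decreasing on $I$ for small $r$, because $\hat\eta\ge2\alpha$ there. Hence $\zeta^r$ is a stationary point of $(\mathrm O)_{h^r}$.

By (i), $\zeta^r=\zeta_{h^r}$ for small $r$. If $K>4$, then $q^r$ has a jump. If $K\le4$, then by (19) its density exceeds $\sigma$ just after $t_+$. Both cases contradict (ii). ∎

Theorem 1 and Lemmas 6 and 7 give our main result.

THEOREM 2. *Assume (I), (II), (A1), (A3), (A4), (B1) and (B2). Then (H$_G$) holds if and only if*

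$$(c-2\dot b)\cdot R^{-1}(c+3\dot b)>0\quad\text{at every point of }T .$$

*In that case, conclusions (iv) and (v) of Theorem 1 hold as well.*

REMARK 2. The number of derivatives of $h_4$ in Theorem 1 cannot be lowered. Let $T\neq\emptyset$, and choose $\varepsilon$ with $S_4^*+\varepsilon\notin\kappa[0,\sigma]$. By Lemma 2, conclusions (i)–(iv) cannot hold for $h^{\varepsilon,r}$ for all small $r$. Yet $h_4^{\varepsilon,r}\to\hat h_4$ in $C^{3,\lambda}$ for every $\lambda<1$, and the other components are unchanged. So for balls in these weaker norms, (i)–(iv) still force (A2).

## 6. Example

Consider a double integrator whose position plus braking distance is bounded:

$$\varphi_0=\tfrac12u^2,\qquad f_0=(x_2,u),\qquad\vartheta_0=x_1+\tfrac12x_2^2 .$$

The problem is convex. We have $R=1$, $b=x_2$ and $c=1+u$. The constraint loses its first order whenever the velocity vanishes.

Fix $u_0\ne0$ and take $\hat u=u_0(4t-1)$, $\hat h_1=0$, $\hat h_3=0$. Then $\hat x_2=u_0t(2t-1)$. Choose a smooth $\hat h_4\ge\vartheta_0(\hat x)$, with equality exactly on $[\frac14,\frac34]$. Choose a smooth $\hat\eta$ that is positive on $(\frac14,\frac34)$ and zero elsewhere. Define $\hat q(t)=\int_t^1\hat\eta$, and determine $\hat p$ and $\hat h_2$ from (1). All these functions are smooth, and $T=\{\frac12\}\subset N_0$.

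Conditions (A1) and (A3) are clear, and (A4) holds because $Q_{\hat\zeta}(v)=\int(v^2+\hat\eta y_2^2)\,dt$. System (2) gives $\pi_1=0$, $\pi_2=-\hat x_2\rho$ and $\hat x_2\dot\rho=\rho$ on $(0,\frac12)$ and on $(\frac12,1)$. Since $\rho$ is constant near both ends of $[0,1]$, it vanishes identically. Thus (B2) holds.

At $t=\frac12$ we have $\dot b=u_0$ and $\kappa=(1-u_0)(1+4u_0)$. By Theorem 2, the problem has property (H$_G$) exactly when

$$-\tfrac14<u_0<1 .$$

For these values and all $h$ near $\hat h$ in $G$, the velocity changes sign inside the boundary arc $J$. Hence linear independence fails on an open set of smooth parameters, although the solutions and multipliers are Lipschitz stable there. This contrasts with nonlinear programming, where linear independence holds for almost all canonical perturbations (Spingarn and Rockafellar, 1979).
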